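\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\IG}{I_{GUE}}

\title{The left tail of directed percolation on a thin rectangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{small}
\noindent We study the probability that the last-passage time across an $N\times k$ rectangle falls below $2\sqrt{Nk}(1-\eps)$, when $k\to\infty$ and $k=o(N)$. For i.i.d.\ weights with mean zero and variance one, we give a necessary and sufficient condition for this probability to decay at speed $k^2$ with the GUE rate function for every $\eps>0$. The condition involves only the negative tail, and it holds for all $k=o(N)$ if the weights are bounded below. For Gaussian weights it reads $k=o(N/\log N)$, whereas the known range was $k=o(N^{1/2})$, and we obtain the logarithmic asymptotics for all $k=o(N)$. For negative tails of Weibull type with exponent at most two, we compute the rate function at the threshold.
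\end{small}

\section*{Introduction}

The largest eigenvalue of the Gaussian Unitary Ensemble (GUE) describes several growth models, both in their fluctuations and in their large deviations. For the corner growth model this was proved by Johansson \cite{Jo} when the weights are geometric or exponential. For other weights, one can compare the model with its Brownian analogue on rectangles having one side much shorter than the other \cite{BS,BM}. Ibrahim \cite{Ib} carried this comparison over to large deviations. On the left of the mean, his results require the short side to be negligible with respect to the square root of the long side, or to a smaller power of it. In this paper we determine, for every weight distribution with finite variance, the thin rectangles on which the left tail is that of the GUE.

The model is the following. Attach i.i.d.\ weights $X_v$, distributed as a random variable $X$, to the sites $v=(i,j)$ of $\{1,\dots,N\}\times\{1,\dots,k\}$. We call $i$ the column and $j$ the row of $v$. Let $\Pi(N,k)$ be the set of lattice paths from $(1,1)$ to $(N,k)$ whose steps are $(1,0)$ or $(0,1)$. The last-passage time is
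\[
G(N,k)=\max_{\pi\in\Pi(N,k)}\sum_{v\in\pi}X_v .
\]
All paths have the same number of sites, so there is no loss in normalizing the mean and the variance of $X$ to $0$ and $1$.

\section{Results}

We begin with the Brownian model. Given independent standard Brownian motions $B^{(j)}$, put
\[
L(N,k)=\sup_{0=u_0\le u_1\le\dots\le u_k=N}\ \sum_{j=1}^k\big[B^{(j)}_{u_j}-B^{(j)}_{u_{j-1}}\big].
\]
By scaling, $L(N,k)$ has the law of $\sqrt N L(1,k)$. By \cite{Ba,GTW}, $L(1,k)$ has the law of the largest eigenvalue of a $k\times k$ GUE matrix with entries of variance one. Hence $L(N,k)/\sqrt{Nk}\to2$ in probability as $k\to\infty$, and (see \cite{BG,Ib})
\begin{equation}\label{gue}
\lim_{k\to\infty}\frac1{k^2}\log\P\big[L(N,k)\le x\sqrt{Nk}\big]=-I(x),\qquad x\in\R .
\end{equation}
The function $I$ vanishes on $[2,\infty)$. It was computed by Dean and Majumdar \cite{DM} (see also \cite[(21)]{MS}), and in our normalization
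\[
I(x)=\frac1{54}\int_x^2\big[(t^2+12)^{3/2}+t^3-36t\big]\,dt,\qquad x\le2 .
\]
We only use that $I$ is finite and continuous, that $I'<0$ on $(-\infty,2)$, and that $I(x)/|x|\to\infty$ as $x\to-\infty$. Write $\IG(\eps)=I(2-2\eps)$.

Throughout the paper, $k$ tends to infinity along some infinite set of integers, and $N=N_k$ satisfies $k=o(N)$. The formula under study is
\begin{equation}\label{main}
\lim_{k\to\infty}\frac1{k^2}\log\P\big[G(N,k)\le2\sqrt{Nk}(1-\eps)\big]=-\IG(\eps)\qquad\text{for every }\eps>0 .
\end{equation}
Ibrahim \cite{Ib} proved it in three cases:
\begin{itemize}
\item for Gaussian weights, when $k=o(N^{1/2})$;
\item when $\E e^{\mu|X|}<\infty$ for some $\mu>0$, and $k=o(N^{1/3})$;
\item when $\E e^{\mu|X|^\gamma}<\infty$ for some $\mu>0$ and $0<\gamma<1$, and $k=o(N^\alpha)$ with $\alpha<\gamma/(5\gamma+4)$.
\end{itemize}
We know of no later enlargement of these ranges outside the exactly solvable cases. Houdr\'e and Ma \cite{HM} proved related large deviation results for random words. Other work near the axis, such as \cite{ABC,GRSZ}, concerns fluctuations.

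When both sides of the rectangle are comparable, Cranston, Gauthier and Mountford \cite{CGM} and Ben-Ari \cite{BA} showed that very negative weights near the starting point can change the speed of the left tail. For Gaussian weights it becomes $k^2/\log k$. Their estimates hold up to multiplicative constants. See also \cite{BGS} for the geometry of the optimal path under this deviation.

We deal only with the left tail. Our first statement settles the Gaussian case on all thin rectangles.

\begin{theorem}\label{thG}
Let the weights be standard normal, and let $k\to\infty$ with $k=o(N)$. For every $\eps>0$,
\[
-\log\P\big[G(N,k)\le2\sqrt{Nk}(1-\eps)\big]\sim\min_{0\le u\le\eps}\Big\{k^2\IG(\eps-u)+u^2\frac{Nk}{\log k}\Big\}.
\]
In particular, \eqref{main} holds if and only if $k=o(N/\log N)$.
\end{theorem}

For general weights, put $X^-=\max(-X,0)$ and
\[
h(t)=-\log\P[X^-\ge t]\in[0,\infty],\qquad t\ge0,
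\]
so that $h(0)=0$. Define, for $\delta>0$,
\[
V_k(\delta)=\inf\Big\{\sum_{\ell=1}^k\ell\,h(t_\ell):\ t_\ell\ge0,\ \sum_{\ell=1}^kt_\ell\ge\delta\sqrt{Nk}\Big\},
\qquad
U_k=\inf_{1\le s\le k}\frac{h\big(s\sqrt{N/k}\big)-\log(N/k)}{s}.
\]
The first quantity is the cost of lowering the antidiagonals near a corner. The second measures the cost of \emph{fences}, which are sets of very negative weights, one in each row, that no path can avoid. The main theorem says that these are the only two obstructions to \eqref{main}.

\begin{theorem}\label{thC}
Assume that $\E X=0$ and $\E X^2=1$, and let $k\to\infty$ with $k=o(N)$. Then, for every $\eps>0$,
\begin{equation}\label{always}
\liminf_{k\to\infty}\frac1{k^2}\log\P\big[G(N,k)\le2\sqrt{Nk}(1-\eps)\big]\ge-\IG(\eps).
\end{equation}
Moreover, \eqref{main} holds if and only if both of the following conditions are satisfied:
\begin{itemize}
\item[\rm(C)] $V_k(\delta)/k^2\to\infty$ for every $\delta>0$;
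\item[\rm(F)] $U_k\to\infty$.
\end{itemize}
\end{theorem}

Nothing beyond the variance is assumed on the positive tail. For the usual negative tails the criterion takes a simple form.

\begin{corollary}\label{cor}
Assume that $\E X=0$ and $\E X^2=1$, and let $k\to\infty$ with $k=o(N)$. The limits in $t$ below are taken as $t\to\infty$.
\begin{itemize}
\item[\rm(a)] If $\liminf h(t)/t^\gamma>0$ for some $\gamma>2$, for instance if $X$ is bounded below, then \eqref{main} holds.
\item[\rm(b)] Let $0<\gamma\le2$, and consider the condition $k=o(N^{\gamma/(4-\gamma)})$ if $\gamma<2$, or $k=o(N/\log N)$ if $\gamma=2$. It is sufficient for \eqref{main} when $\liminf h(t)/t^\gamma>0$, and necessary when $\limsup h(t)/t^\gamma<\infty$.
\item[\rm(c)] If $h(t)/\log t\to p\in(2,\infty)$, then \eqref{main} holds if and only if $k=o(\sqrt{\log N})$.
\item[\rm(d)] If $\P[X\le-t]$ is of order $t^{-2}(\log t)^{-2}$, then \eqref{main} holds if and only if $k=o(\log\log N)$.
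\end{itemize}
\end{corollary}

Thus the exponent $1/3$ of \cite{Ib} is optimal when the negative tail is exactly exponential, while the exponent $\gamma/(5\gamma+4)$ improves to the optimal $\gamma/(4-\gamma)$. Condition (F) cannot be dropped: in case (d), condition (C) alone holds for all $k=o(\sqrt{\log N})$.

The last theorem describes the threshold of case (b). Here $\zeta$ is the Riemann zeta function.

\begin{theorem}\label{thW}
Assume that $\E X=0$, $\E X^2=1$, and $h(t)/t^\gamma\to c$ as $t\to\infty$, with $0<c<\infty$ and $0<\gamma\le2$. Put
\[
v_k=c\,(Nk)^{\gamma/2}\times
\begin{cases}
1,&0<\gamma\le1,\\
\big(2\zeta(\frac1{\gamma-1})\big)^{1-\gamma},&1<\gamma<2,\\
(2\log k)^{-1},&\gamma=2 .
\end{cases}
\]
If $k\to\infty$, $k=o(N)$ and $v_k/k^2\to\kappa\in[0,\infty)$, then for every $\eps>0$,
\[
\lim_{k\to\infty}\frac1{k^2}\log\P\big[G(N,k)\le2\sqrt{Nk}(1-\eps)\big]=-\min_{0\le u\le\eps}\big\{\IG(\eps-u)+\kappa(2u)^\gamma\big\}.
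\]
\end{theorem}

The proofs in \cite{Ib} couple $G$ and $L$ so that they are close outside an event of probability $e^{-Ak^2}$, with $A$ large. We do not use a strong approximation. Instead, we replace the best path by the best \emph{random} path among those that occupy each row with probability $O(1/k)$. Such an average is insensitive to a small proportion of badly coupled weights. The main step is to show that, in a Gaussian model, this replacement does not change the rate function.

Several ingredients come from earlier work. Grouping the weights into horizontal blocks was used by Martin \cite{Ma} for the limit shape near the axis. Lowering whole antidiagonals near a corner, and averaging over paths spread evenly on them, are ideas of \cite{CGM,BA}. We spread the paths with the classical P\'olya urn flow \cite{LP}. Our modifications of flows are elementary versions of Lipschitz truncation \cite{AF}.

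Section \ref{s2} treats the Gaussian model, and Section \ref{s3} transfers the estimates to general weights. Theorem \ref{thC} and Corollary \ref{cor} are proved in Section \ref{s4}, Theorem \ref{thW} in Section \ref{s5}, and Theorem \ref{thG} in Section \ref{s6}.

\section{A coarse Gaussian model and flows of bounded density}\label{s2}

We write $\|\cdot\|_p$ for the $\ell^p$ norm of an array and $\langle\cdot,\cdot\rangle$ for the scalar product. Two facts on a standard Gaussian vector $Z$ will be needed. If $\mathcal C=-\mathcal C$ is a Borel set and $a$ is a vector, the formula for the shifted density and the inequality $\cosh\ge1$ give
\begin{equation}\label{shift}
\P[Z+a\in\mathcal C]\ge e^{-\|a\|_2^2/2}\,\P[Z\in\mathcal C].
\end{equation}
If $\mathcal C$ is also convex, the Khatri--\v Sid\'ak inequality \cite{Kh,Si} gives, for $K>0$,
\begin{equation}\label{sidak}
\P[Z\in\mathcal C,\ \|Z\|_\infty\le K]\ge\P[Z\in\mathcal C]\,\P[\|Z\|_\infty\le K].
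\end{equation}

Fix an integer $r\ge2$, and put $M=rk$ and $\tau=\sqrt{Mk}=k\sqrt r$. For $z\in\R^{M\times k}$, let
\[
H(z)=\max_{1\le j_1\le\dots\le j_M\le k}\ \sum_{i=1}^Mz_{ij_i}.
\]
A \emph{flow} is an array $f\in[0,1]^{M\times k}$ whose cumulative sums $F_{ij}=f_{i1}+\dots+f_{ij}$, with $F_{i0}=0$, satisfy $F_{ik}=1$ and $F_{i+1,j}\le F_{ij}$. If $\Theta$ is uniform on $(0,1)$, then
\begin{equation}\label{quant}
j_i=\min\{j:F_{ij}\ge\Theta\}
\end{equation}
is a nondecreasing sequence with $\P[j_i=j]=f_{ij}$. Hence $H(z)$ is the maximum of $\langle f,z\rangle$ over all flows. We also consider
\[
H^*(z)=\max\{\langle f,z\rangle:\ f\text{ is a flow and }\|f\|_\infty\le r/k\}.
\]
Let $Z$ be an $M\times k$ array of independent standard normal variables, and set
\[
p(x)=\P\big[H(Z)\le x\tau,\ \|Z\|_\infty\le r^{1/4}\big],\qquad p^*(x)=\P\big[H^*(Z)\le x\tau\big].
\]

\begin{proposition}\label{core}
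Let $x\in\R$ and $\eta>0$. For all sufficiently large $r$,
\[
\liminf_{k\to\infty}\frac1{k^2}\log p(x)\ge-I(x)-\eta,\qquad
\limsup_{k\to\infty}\frac1{k^2}\log p^*(x)\le-I(x)+\eta .
\]
\end{proposition}

We start with two deterministic lemmas.

\begin{lemma}\label{blocks}
In the lattice model or in the Brownian one, cut the horizontal side into $M$ consecutive intervals, so that every row is cut into $M$ blocks. Let $z_{ij}$ be the weight of the $i$-th block of row $j$. If every subinterval of every block has weight at most $\Lambda$ in absolute value, then the last-passage time is at most $H(z)+3\Lambda k$.
\end{lemma}

\begin{proof}
Suppose that a path enters the $i$-th interval in row $j_i$ and makes $n_i$ up steps there. If $n_i=0$, it collects $z_{ij_i}$ in this interval. Otherwise it collects at most $(n_i+1)\Lambda\le z_{ij_i}+3n_i\Lambda$. Finally, $\sum n_i\le k$.
\end{proof}

\begin{lemma}\label{dual}
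Let $\beta\ge1/k$ and $\|z\|_\infty\le K$. Suppose that $\langle f,z\rangle\le t$ for every flow $f$ with $\|f\|_\infty\le\beta$. Then there is $y\in[0,2K]^{M\times k}$ such that $H(z-y)+\beta\|y\|_1\le t$.
\end{lemma}

\begin{proof}
Let $f$ be any flow. Define $\bar F_{i0}=0$ and
\[
\bar F_{ij}=\min\{F_{ij},\bar F_{i,j-1}+\beta\},\qquad F'_{ij}=\max\{\bar F_{ij},1-\beta(k-j)\}.
\]
Since $\bar F_{i,j-1}\le F_{i,j-1}$, the increment $\bar F_{ij}-\bar F_{i,j-1}$ lies in $[\min(f_{ij},\beta),\beta]$. So does the increment of $1-\beta(k-j)$, and therefore so does $f'_{ij}=F'_{ij}-F'_{i,j-1}$. Also $F'_{i0}=0$, $F'_{ik}=1$, and $F'_{ij}$ is nonincreasing in $i$, by induction on $j$. Thus $f'$ is a flow bounded by $\beta$. As $f$ and $f'$ have the same total mass,
\[
\|f-f'\|_1=2\|(f-f')_+\|_1\le2\|(f-\beta)_+\|_1 .
\]
It follows that
\[
\min_{y\in[0,2K]^{M\times k}}\big\{\langle f,z-y\rangle+\beta\|y\|_1\big\}=\langle f,z\rangle-2K\|(f-\beta)_+\|_1\le\langle f',z\rangle\le t .
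\]
The expression in braces is affine in $f$ and in $y$, and both range over compact convex sets. The minimax theorem gives a single $y$ for which it is at most $t$ for all flows $f$.
\end{proof}

Taking $Z_{ij}=B^{(j)}_i-B^{(j)}_{i-1}$, we have $H^*(Z)\le H(Z)\le L(M,k)$, and so
\begin{equation}\label{c1}
p^*(x)\ge\P[L(M,k)\le x\tau].
\end{equation}
The Brownian bridges over the unit intervals are independent of each other and of $Z$. Each of them stays in $(-K,K)$ with probability at least $1-2e^{-2K^2}$. If it does and $|Z_{ij}|\le K$, then the oscillation of $B^{(j)}$ on $[i-1,i]$ is less than $3K$. Lemma \ref{blocks} with $K=r^{1/4}$ and $\Lambda=3K$ gives
\begin{equation}\label{c2}
\P\big[L(M,k)\le(x+9r^{-1/4})\tau\big]\ge\big(1-2e^{-2\sqrt r}\big)^{rk^2}p(x).
\end{equation}
It remains to bound $p$ from below in terms of $p^*$.

\begin{lemma}\label{key}
Let $x\in\R$ and $\eta>0$. If $r$ is large enough, then $p(x+\eta)\ge e^{-\eta k^2}p^*(x)$ for all large $k$.
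\end{lemma}

\begin{proof}
Put $C=4(I(x)+3)$ and $C'=|x|+5C$. Let $\nu$ be a large integer, to be chosen in terms of $x$ and $\eta$ only, and let $r$ be large in terms of $\nu$. Put $K_s=2^sr^{1/8}$ for $0\le s<\nu$.

\emph{Step 1: a truncation level.} For large $r$ we have $\E[e^{Z_{11}^2/4};|Z_{11}|>K_0]\le1/r$. By Markov's inequality, each of the two inequalities
\begin{equation}\label{good}
\sum_{i,j}Z_{ij}^2\one_{|Z_{ij}|>K_0}\le Ck^2,\qquad\sum_{i,j}Z_{ij}\ge-Ck\tau
\end{equation}
fails with probability at most $e^{-(I(x)+2)k^2}$. By \eqref{c1} and \eqref{gue}, $p^*(x)\ge e^{-(I(x)+1)k^2}$ for large $k$. Hence, with probability at least $p^*(x)/2$, both \eqref{good} and $H^*(Z)\le x\tau$ hold. Since $\sum_sK_s\one_{K_s<|z|}\le2|z|\one_{|z|>K_0}$, on this event
\[
\sum_{s<\nu}K_s\sum_{i,j}|Z_{ij}|\one_{|Z_{ij}|>K_s}\le2Ck^2 .
\]
There is therefore a deterministic $K\in\{K_0,\dots,K_{\nu-1}\}$, possibly depending on $k$, with the following property. If $Z^\circ_{ij}=Z_{ij}\one_{|Z_{ij}|\le K}$, then the event
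\[
\Omega_0=\Big\{H^*(Z)\le x\tau,\quad\sum_{i,j}Z_{ij}\ge-Ck\tau,\quad\|Z-Z^\circ\|_1\le\frac{2Ck^2}{\nu K}\Big\}
\]
has probability at least $p^*(x)/(2\nu)$.

\emph{Step 2: a small correction.} Put $\rho=K\sqrt{\nu r}$. For large $r$ we have $2\le\rho\le r$ and $4K\le r^{1/4}$. On $\Omega_0$, every flow bounded by $\rho/k$ satisfies
\[
\langle f,Z^\circ\rangle\le x\tau+\frac\rho k\,\frac{2Ck^2}{\nu K}=x_1\tau,\qquad x_1=x+2C\nu^{-1/2}.
\]
Lemma \ref{dual} provides $y\in[0,2K]^{M\times k}$, depending on $Z$, such that
\[
H(Z^\circ-y)+\frac\rho k\|y\|_1\le x_1\tau .
\]
The constant flow $1/k$ shows that $H(Z^\circ-y)\ge-3C\tau-\|y\|_1/k$. Hence $(\rho-1)\|y\|_1\le C'k\tau$, and
\begin{equation}\label{ysmall}
\|y\|_2^2\le2K\|y\|_1\le\frac{4KC'k\tau}\rho=4C'\nu^{-1/2}k^2 .
\end{equation}

\emph{Step 3: producing the correction by noise.} Let $Z'$ be an independent copy of $Z$. Put $\sigma=\nu^{-1/8}$, $Y=Z^\circ+\sigma Z'$ and $q=\P[|Z_{11}|>K_0]$. The set
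\[
\mathcal C=\{w:\ H(w)\le3\tau,\ H(-w)\le3\tau,\ \|w\|_\infty\le K\}
\]
is symmetric. Since $H(Z)\le L(M,k)$, we have $\P[H(Z)>3\tau]\to0$. So \eqref{sidak} gives $\P[Z'\in\mathcal C]\ge\frac12(1-q)^{rk^2}$ for large $k$.

Fix a value of $Z$ in $\Omega_0$. If $w=Z'+y/\sigma$ belongs to $\mathcal C$, then $Y=Z^\circ-y+\sigma w$. Since $H$ is subadditive, $Y$ then belongs to
\[
\mathcal D=\{z:\ H(z)\le(x_1+3\sigma)\tau,\ \|z\|_\infty\le r^{1/4}\}.
\]
Apply \eqref{shift} to $Z'$, use \eqref{ysmall}, and integrate over $\Omega_0$. This yields
\[
\P[Y\in\mathcal D]\ge\frac{p^*(x)}{4\nu}\,(1-q)^{rk^2}\exp\big(-2C'\nu^{-1/4}k^2\big).
\]
Let $\varphi_a$ be the centered normal density with variance $a$. The entries of $Y$ are independent, and their density is at most
\[
\varphi_{1+\sigma^2}+q\,\varphi_{\sigma^2}\le(1+2q/\sigma)\,\varphi_{1+\sigma^2}.
\]
Consequently, with $x_2=(x_1+3\sigma)/\sqrt{1+\sigma^2}$,
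\[
\P[Y\in\mathcal D]\le(1+2q/\sigma)^{rk^2}\,\P\big[\sqrt{1+\sigma^2}\,Z\in\mathcal D\big]\le(1+2q/\sigma)^{rk^2}p(x_2).
\]
Choose $\nu$ so that $x_2\le x+\eta$ and $2C'\nu^{-1/4}\le\eta/2$. Since $rq\to0$ as $r\to\infty$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{core}]
Let $\theta>0$ and let $r$ be large. By Lemma \ref{key}, \eqref{c1} and \eqref{c2}, for large $k$,
\begin{align*}
p(x)&\ge e^{-\theta k^2}\,\P[L(M,k)\le(x-\theta)\tau],\\
p^*(x)&\le e^{\theta k^2}p(x+\theta)\le e^{2\theta k^2}\,\P[L(M,k)\le(x+2\theta)\tau].
\end{align*}
We conclude by \eqref{gue} and the continuity of $I$, taking $\theta$ small.
\end{proof}

\section{Finite variance weights and the invariance principle}\label{s3}

From now on $\E X=0$ and $\E X^2=1$, and we write
\[
G=G(N,k),\qquad n=N/k\to\infty,\qquad T=\sqrt{Nk}=k\sqrt n .
\]

\subsection{The lower bound}

The following estimate contains \eqref{always}.

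\begin{proposition}\label{lower}
For all $x\in\R$ and $\eta>0$,
\[
\liminf_{k\to\infty}\frac1{k^2}\log\P\Big[G\le xT,\ \max_v|X_v|\le\eta\sqrt n\Big]\ge-I(x).
\]
\end{proposition}

\begin{proof}
Fix $\theta>0$ and a large $r$, and put $K=r^{1/4}$. Cut the columns into $M=rk$ intervals of length $b$ or $b+1$, where $b=\lfloor n/r\rfloor\to\infty$. Let $\sqrt b\,S_{ij}$ be the weight of block $(i,j)$. Let $\sqrt b\,O_{ij}$ be the largest absolute weight of a subinterval of this block.

Partition $[-K,K]$ into finitely many nondegenerate intervals $J$ of length at most $1/r$. The continuous functions on $[0,1]$ that end in the interior of $J$ and have oscillation less than $3K$ form an open set. By the bridge estimate preceding \eqref{c2}, its Wiener measure is at least $(1-2e^{-2K^2})\P[Z_{11}\in J]$. Donsker's theorem therefore gives, for large $k$ and all $i,j,J$,
\[
\P[S_{ij}\in J,\ O_{ij}\le3K]\ge(1-3e^{-2K^2})\,\P[Z_{11}\in J].
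\]
Multiply over the blocks, and sum over the boxes $\prod J_{ij}$ that meet $\{z:H(z)\le(x-\theta)\tau\}$. As $H$ varies by at most $M/r=k$ on a box, we obtain
\[
\P\Big[H(S)\le(x-\theta)\tau+k,\ \max_{i,j}O_{ij}\le3K\Big]\ge\big(1-3e^{-2\sqrt r}\big)^{rk^2}p(x-\theta).
\]
On this event, $|X_v|\le3r^{-1/4}\sqrt n$ for all $v$, and Lemma \ref{blocks} gives
\[
G\le\sqrt b\,\tau\,(x-\theta+10r^{-1/4}).
\]
Since $\sqrt b\,\tau/T\to1$, this event is contained in that of the statement when $r$, and then $k$, are large. Apply Proposition \ref{core}, and let $r\to\infty$ and then $\theta\to0$.
\end{proof}

\subsection{The upper bound}

For $1\le\ell\le k$, let $\Delta_\ell=\{(i,j):i+j=\ell+1\}$, and let $\Delta'_\ell$ be its image under $(i,j)\mapsto(N+1-i,k+1-j)$. Each of these antidiagonals has $\ell$ sites and is met exactly once by every path. They are pairwise disjoint when $N\ge2k$.

Given $r$, put $m=\lfloor k/r\rfloor$, and call \emph{corner sites} the $m(m+1)$ sites of the sets $\Delta_\ell$ and $\Delta_\ell'$ with $\ell\le m$. For $1\le D\le\infty$, define
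\[
R_D=\sum_{\ell=1}^m\frac1\ell\sum_{v\in\Delta_\ell\cup\Delta'_\ell}\min(X_v^-,DT).
\]

\begin{proposition}\label{upper}
Assume {\rm(F)}. Let $r\ge2$, $x\in\R$ and $\eta,A>0$. There is a finite $D\ge1$ such that, for large $k$,
\[
\P[G\le xT]\le\P\Big[\frac{H^*(Z)}\tau\le x+\eta+\frac{R_D}T\Big]+e^{-Ak^2},
\]
where $Z$ is independent of $R_D$.
\end{proposition}

\begin{proof}
\emph{Step 1: the coupling.} Choose columns $m+1=e_0<e_1<\dots<e_M=N-m$ such that consecutive ones are separated by $b$ or $b+1$ columns, where $b=\lfloor(N-2m-M-1)/M\rfloor$. Then $b\le n/r$ and $b\sim n/r$. Block $(i,j)$ now consists of the sites of row $j$ strictly between columns $e_{i-1}$ and $e_i$. A site is \emph{spare} if it is neither a corner site nor in a block. There are at most $(r+3)k^2$ spare sites. Put
\[
\tilde X_v=X_v\one_{X_v>-\sqrt n},\qquad
\xi_v=\min\big(X_v^-/\sqrt n,\,k\big)\one_{X_v\le-\sqrt n},\qquad
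S_{ij}=\frac1{\sqrt b}\sum_{v\in\text{block }(i,j)}\tilde X_v .
\]
As $n\P[X\le-\sqrt n]\to0$, the central limit theorem shows that $S_{ij}$ is asymptotically standard normal. Couple each $S_{ij}$ with a standard normal $Z_{ij}$ by the quantile coupling, using independent auxiliary variables. The pairs $(S_{ij},Z_{ij})$ are independent of each other and of the corner sites. They have at most two different laws, and $S_{ij}-Z_{ij}\to0$ in probability.

Consider the errors
\[
\mathcal E_1=\sum_{i,j}(Z_{ij}-S_{ij})_+,\qquad
\mathcal E_2=\sum_{v\text{ spare}}\frac{\tilde X_v^-}{\sqrt n},\qquad
\mathcal E_3=\sum_v\xi_v .
\]
We claim that $\log\E e^{a\mathcal E_l}=o(k^2)$ for $l=1,2,3$ and every $a>0$.

For $\mathcal E_1$, note that $\E\tilde X\ge0$, $\E\tilde X^2\le1$, and $-\tilde X/\sqrt b\le\sqrt{2r}$ for large $k$. Taylor's formula gives
\[
\E e^{-aS_{ij}}\le\Big(1+\frac{a^2e^{a\sqrt{2r}}}{2b}\Big)^{b+1},
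\]
which is bounded in $k$ for each $a$. Hence $e^{a(Z_{ij}-S_{ij})_+}$ is bounded in $L^2$, and its mean tends to $1$. The sum $\mathcal E_1$ has $rk^2$ independent terms, so the claim holds for it. The $O(k^2)$ terms of $\mathcal E_2$ are i.i.d., lie in $[0,1]$ and tend to $0$ in probability, which gives the claim for $\mathcal E_2$. Finally, $\mathcal E_3$ has $nk^2$ i.i.d.\ terms, and by (F),
\[
\E e^{a\xi_v}-1\le\sum_{s=1}^ke^{a(s+1)}\P[X^-\ge s\sqrt n]\le\frac1n\sum_{s\ge1}e^{a(s+1)-sU_k}=o(1/n).
\]
This proves the claim. By Markov's inequality,
\begin{equation}\label{negl}
\frac1{k^2}\log\P[\mathcal E_l\ge\theta k^2]\to-\infty\qquad(l=1,2,3,\ \theta>0).
\end{equation}

For $K\ge1$, let $\hat Z_{ij}$ be the point of $[-K,K]$ nearest to $Z_{ij}$, and put $\mathcal E_4=\|Z-\hat Z\|_1$. For each $a$, we have $\E e^{a(|Z_{11}|-K)_+}\to1$ as $K\to\infty$. We can thus fix $K$, independent of $k$, such that
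\begin{equation}\label{e4}
\P\big[4\sqrt r\,\mathcal E_4\ge\eta k^2/4\big]\le e^{-(A+1)k^2}.
\end{equation}
We then put $Q=1+32K\sqrt r/\eta$ and $D=K\sqrt r+|x|$. In Steps 2 to 4 the weights and $Z$ are fixed.

\emph{Step 2: slowing down the flow.} Let $f$ be a flow achieving $H^*(Z)$. It is bounded by $r/k\le1/m$. Extend its cumulative sums by
\[
F_{0j}=\min(1,j/m),\qquad F_{M+1,j}=\max\big(0,1-(k-j)/m\big).
\]
Then $F_{ij}$ is nonincreasing in $i\in\{0,\dots,M+1\}$, and its increments in $j$ lie in $[0,1/m]$. With $\beta=Q/k$, define $\bar F_{0j}=F_{0j}$ and
\[
\bar F_{ij}=\max\{F_{ij},\bar F_{i-1,j}-\beta\},\qquad
F'_{ij}=\min\{\bar F_{ij},F_{M+1,j}+\beta(M+1-i)\}.
\]
Maxima and minima preserve bounds on increments. Hence $F'_{i0}=0$, $F'_{ik}=1$, and
\begin{equation}\label{lip}
0\le f'_{ij}:=F'_{ij}-F'_{i,j-1}\le1/m,\qquad0\le F'_{i-1,j}-F'_{ij}\le\beta .
\end{equation}
Moreover $F'=F$ for $i=0$, because $\beta(M+1)\ge1$, and for $i=M+1$, because $\bar F\ge F$.

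Fix $j$. If $\bar F_{ij}\ne F_{ij}$, then $\bar F_{\cdot j}$ drops by $\beta$ at step $i$, which can happen at most $1/\beta$ times. If $F'_{ij}\ne\bar F_{ij}$, then $\beta(M+1-i)<1$, which holds for at most $1/\beta$ values of $i\le M$. So $f'$ and $f$ differ in at most $4k/\beta=4k^2/Q$ entries. Therefore
\begin{equation}\label{ff}
\langle f',\hat Z\rangle\ge H^*(Z)-\frac1m\Big(\mathcal E_4+\frac{4Kk^2}Q\Big).
\end{equation}

\emph{Step 3: a random lattice path.} Define $j_0\le\dots\le j_{M+1}$ from $F'$ by \eqref{quant}. Then $j_0$ is uniform on the $m$ lowest rows and $j_{M+1}$ on the $m$ highest. The P\'olya walk starts at $(1,1)$ and, from $(i,j)$, steps right with probability $i/(i+j)$ and up otherwise. By induction, it meets each $\Delta_\ell$ at a uniform site. Build $\pi\in\Pi(N,k)$ as follows.
\begin{itemize}
\item Up to $\Delta_m$, follow the P\'olya walk conditioned to reach $\Delta_m$ in row $j_0$. Then move right to column $e_0$.
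\item In column $e_i$, for $0\le i\le M$, climb from row $j_i$ to row $j_{i+1}$. Between $e_{i-1}$ and $e_i$, cross block $(i,j_i)$.
\item From $(e_M,j_{M+1})$, move right to $\Delta'_m$, and finish with the mirror image of the first construction.
\end{itemize}
Since $j_0$ and $j_{M+1}$ are uniform, a corner site of $\Delta_\ell\cup\Delta'_\ell$ is visited with probability $1/\ell$. By \eqref{lip}, the site $(e_i,j)$ is visited with probability $F'_{ij}-F'_{i+1,j-1}\le\beta+1/m$. Any other site is visited with probability at most $1/m$. For $k\ge r$ we have $1/m\le2r/k$. So every non-corner site is visited with probability at most $Q'/k$, where $Q'=Q+2r$.

\emph{Step 4: averaging.} Put $d_v=X_v^-$ for corner sites and $d_v=X_v^-\one_{X_v\le-\sqrt n}$ for the others. Suppose that $G\le xT$. Every realization of $\pi$ then has weight at most $xT$, whence
\[
\sqrt b\sum_{i=1}^M\hat Z_{ij_i}\le xT+\sqrt b\sum_{i=1}^M(\hat Z_{ij_i}-S_{ij_i})_++\sum_{v\in\pi\text{ spare}}\tilde X_v^-+\sum_{v\in\pi}d_v .
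\]
The left-hand side is at most $\sqrt b\,MK\le K\sqrt r\,T\le(x+D)T$. The inequality therefore remains true when each $d_v$ is replaced by $\min(d_v,DT)$. For a non-corner site, this minimum is at most $D\sqrt n\,\xi_v$. Averaging over $\pi$, we get
\[
\sqrt b\,\langle f',\hat Z\rangle\le xT+\frac{\sqrt b}m(\mathcal E_1+\mathcal E_4)+\frac{Q'\sqrt n}k(\mathcal E_2+D\mathcal E_3)+R_D .
\]
Divide by $T$. Since $\sqrt b\,\tau/T\to1$ and $|\langle f',\hat Z\rangle|\le K\sqrt r\,\tau$, the left-hand side becomes $\langle f',\hat Z\rangle/\tau+o(1)$, with an error bounded by a deterministic $o(1)$. Both $\sqrt b/(mT)$ and $1/(m\tau)$ are at most $2\sqrt r/k^2$. Together with \eqref{ff}, this gives
\[
\frac{H^*(Z)}\tau\le x+\frac{R_D}T+o(1)+\frac{8K\sqrt r}Q+\frac{4\sqrt r\,\mathcal E_4}{k^2}+\frac{2\sqrt r\,\mathcal E_1+Q'(\mathcal E_2+D\mathcal E_3)}{k^2}.
\]
By the choice of $Q$, \eqref{negl} and \eqref{e4}, each of the last four terms is at most $\eta/4$ for large $k$, outside an event of probability at most $e^{-Ak^2}$.
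\end{proof}

\section{Corners and fences: proof of Theorem \ref{thC}}\label{s4}

\subsection{Sufficiency}

The variable $h(X^-)$ is stochastically dominated by a standard exponential variable, since $\P[h(X^-)\ge u]\le e^{-u}$ for $u\ge0$. Let $\Xi$ be the sum of $h(X_v^-)$ over the corner sites. For $0<\theta<1$, Markov's inequality gives
\begin{equation}\label{xi}
\P[\Xi\ge u]\le\theta^{-m(m+1)}e^{-(1-\theta)u}.
\end{equation}

\begin{lemma}\label{cornersmall}
Under {\rm(C)}, $k^{-2}\log\P[R_D\ge\eta T]\to-\infty$ for all $r\ge2$, $\eta>0$ and $1\le D<\infty$.
\end{lemma}

\begin{proof}
As $R_D\le DR_1$, we may take $D=1$. Fix $a\ge1$, and put
\[
\phi_\ell=\sup_{0\le t\le T}\Big\{\frac{ak^2t}{\ell T}-h(t)\Big\}\ge0,
\qquad\text{so that}\qquad
\sum_{\ell=1}^k\ell\phi_\ell=\sup_{t\in[0,T]^k}\Big\{\frac{ak^2}T\sum_\ell t_\ell-\sum_\ell\ell h(t_\ell)\Big\}.
\]
We show that the last supremum is at most $k^2$ for large $k$. If $\sum t_\ell<T/a$, the expression in braces is at most $k^2$. Otherwise, split the indices greedily into $g\ge1$ groups, on each of which the $t_\ell$ add up to a number in $[T/a,2T)$, and a remainder on which they add up to less than $T/a$. Then $\sum t_\ell\le3gT$ and $\sum\ell h(t_\ell)\ge gV_k(1/a)$. By (C), $V_k(1/a)\ge3ak^2$ for large $k$, and the expression is then nonpositive.

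By the definition of $\phi_\ell$ and the monotonicity of $h$,
\[
\frac{ak^2R_1}T\le2\sum_{\ell=1}^k\ell\phi_\ell+\Xi\le2k^2+\Xi .
\]
Now \eqref{xi} with $\theta=1/2$ gives $\P[R_1\ge\eta T]\le2^{k^2}e^{-(a\eta-2)k^2/2}$ for large $k$. Since $a$ is arbitrary, the lemma follows.
\end{proof}

Assume (C) and (F), and let $x<2$ and $\eta>0$. Proposition \ref{upper} with $A=I(x)+1$ gives
\[
\P[G\le xT]\le p^*(x+2\eta)+\P[R_D\ge\eta T]+e^{-Ak^2}.
\]
Taking $r$ large, Proposition \ref{core} and Lemma \ref{cornersmall} yield
\[
\limsup_{k\to\infty}\frac1{k^2}\log\P[G\le xT]\le-I(x+2\eta)+\eta .
\]
Let $\eta\to0$. Together with Proposition \ref{lower}, this proves \eqref{main}.

\subsection{Necessity}

For a set $W$ of sites and $\eta>0$, let $G_W^\eta$ be the last-passage time when the weights on $W$ are replaced by $-\eta\sqrt n$. It depends only on the weights outside $W$. Moreover,
\begin{equation}\label{incl}
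\Big\{G\le yT,\ \max_v|X_v|\le\eta\sqrt n\Big\}\subset\Big\{G_W^\eta\le yT,\ \max_{v\notin W}|X_v|\le\eta\sqrt n\Big\}.
\end{equation}

\begin{lemma}[Corners]\label{corner}
Let $d\ge0$ and $C<\infty$. Suppose that there are numbers $t_\ell,t'_\ell\ge0$, depending on $k$, such that
\[
\sum_{\ell=1}^k(t_\ell+t'_\ell)\ge dT,\qquad\sum_{\ell=1}^k\ell\big(h(t_\ell)+h(t'_\ell)\big)\le(C+o(1))k^2 .
\]
Then $\liminf k^{-2}\log\P[G\le xT]\ge-I(x+d)-C$ for every $x\in\R$.
\end{lemma}

\begin{proof}
Let $W$ be the union of the $\Delta_\ell$ with $t_\ell>0$ and of the $\Delta'_\ell$ with $t'_\ell>0$. Consider the event that $X_v\le-t_\ell$ on each such $\Delta_\ell$ and $X_v\le-t'_\ell$ on each such $\Delta'_\ell$. It is independent of $G^\eta_W$, and its probability is at least $e^{-(C+o(1))k^2}$. On this event,
\[
G\le G_W^\eta-dT+2k\eta\sqrt n=G_W^\eta-(d-2\eta)T .
\]
Use \eqref{incl} and Proposition \ref{lower} with $y=x+d-2\eta$, and let $\eta\to0$.
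\end{proof}

\begin{lemma}[Fences]\label{fence}
Let $0<C<\infty$, and suppose that $U_k<C$ for all $k$. Then, for every $x\in\R$,
\[
\liminf_{k\to\infty}\frac1{k^2}\log\P[G\le xT]\ge-I(x+\tfrac12)-2(C+\log3).
\]
\end{lemma}

\begin{proof}
Choose $s\in[1,k]$ with $\P[X\le-s\sqrt n]\ge e^{-Cs}/n$. Put $g=\lceil k/s\rceil$, so that $g\le k$ and $k\le gs\le2k$. Let $J_1,\dots,J_{2k}$ be consecutive intervals of $w=\lfloor n/2\rfloor$ columns. For $1\le l\le g$ and $1\le j\le k$, choose a column $c_{lj}\in J_{l+j}$, and let $W$ be the set of all sites $(c_{lj},j)$. This gives $w^{gk}$ different sets $W$, each with $gk$ sites.

For fixed $l$, the sequence $c_{lj}$ increases with $j$. Every path then meets the fence $\{(c_{lj},j):1\le j\le k\}$. Indeed, let $j$ be the first row in which the path reaches a column at least $c_{lj}$. Such a row exists because the path ends at $(N,k)$. The path enters it in column $1$ if $j=1$, and to the left of $c_{l,j-1}$ otherwise, so it visits $(c_{lj},j)$. Thus every path meets $W$ at least $g$ times.

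Let $E_W$ be the event that $X_v\le-s\sqrt n$ on $W$, that $|X_v|\le\sqrt n/2$ outside $W$, and that $G_W^{1/2}\le(x+\frac12)T$. These events are disjoint for different $W$. On $E_W$,
\[
G\le G_W^{1/2}-g(s-\tfrac12)\sqrt n\le xT .
\]
By independence and \eqref{incl}, and since $w\ge n/3$ for large $k$,
\[
\P[G\le xT]\ge\Big(\frac{e^{-Cs}}3\Big)^{gk}\,\P\Big[G\le(x+\tfrac12)T,\ \max_v|X_v|\le\sqrt n/2\Big].
\]
The first factor is at least $e^{-2(C+\log3)k^2}$. Proposition \ref{lower} bounds the second.
\end{proof}

Suppose that \eqref{main} holds and that (C) or (F) fails. Then Lemma \ref{corner}, with $t'_\ell=0$, or Lemma \ref{fence} applies along a subsequence. We obtain $d>0$ and $C'<\infty$ such that $I(x)\le I(x+d)+C'$ for all $x<2$. Iterating, $I(x)=O(|x|)$ as $x\to-\infty$, which is false. This completes the proof of Theorem \ref{thC}.\qed

\subsection{Proof of Corollary \ref{cor}}

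For $\gamma>1$, put $\Sigma_k=\sum_{\ell\le k}\ell^{-1/(\gamma-1)}$. Define
\[
\omega_k=1\quad(\gamma\le1),\qquad\omega_k=(2\Sigma_k)^{\gamma-1}\quad(\gamma>1).
\]
Then $\omega_k$ is of order $1$, $\log k$ or $k^{\gamma-2}$, according as $\gamma<2$, $\gamma=2$ or $\gamma>2$. The condition $T^\gamma/(\omega_kk^2)\to\infty$ always holds if $\gamma>2$. For $\gamma\le2$ it is equivalent to the condition in (b). When $\gamma=2$, this uses that $N/(k\log k)\to\infty$ if and only if $k=o(N/\log N)$, as one sees by separating the cases $k\le\sqrt N$ and $k>\sqrt N$.

Suppose that $h(t)\ge ct^\gamma$ for $t\ge t_0$, with $c>0$. In the definition of $V_k(\delta)$, the $t_\ell$ smaller than $t_0$ add up to at most $kt_0=o(T)$. For the others we use $(\sum t_\ell)^\gamma\le\omega_k\sum\ell t_\ell^\gamma$, which follows from subadditivity if $\gamma\le1$ and from H\"older's inequality if $\gamma>1$. Hence, for large $k$,
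\begin{equation}\label{UV}
V_k(\delta)\ge\frac{c(\delta T/2)^\gamma}{\omega_k},\qquad
U_k\ge\inf_{1\le s\le k}\frac{c(s\sqrt n)^\gamma}{2s}=\frac c2\min\Big(n^{\gamma/2},\frac{T^\gamma}k\Big).
\end{equation}
This proves (a) and the sufficiency in (b).

Suppose now that $h(t)\le C(1+t^\gamma)$ for all $t$. If $\gamma<2$, then $V_k(1)\le h(T)\le C(1+T^\gamma)$. If $\gamma=2$, the choice $t_\ell=T/(\ell\Sigma_k)$ gives $V_k(1)\le C(k^2+T^2/\Sigma_k)$. In both cases (C) forces $T^\gamma/(\omega_kk^2)\to\infty$, which is the necessity in (b).

In cases (c) and (d), we use $h(\delta\sqrt n)\le V_k(\delta)\le h(\delta T)$. It shows that (C) is equivalent to $k^2=o(\log N)$. In case (c), this implies (F), because $U_k\ge(h(\sqrt n)-\log n)/k$ is then at least of order $(\log N)/k$. In case (d),
\[
h(s\sqrt n)-\log n=2\log s+2\log\log(s\sqrt n)+O(1).
\]
Taking $s=k$ shows that (F) forces $k=o(\log\log N)$. Conversely, this condition implies (C), and it implies (F) since $U_k\ge(2\log\log\sqrt n-O(1))/k$.\qed

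\section{Weibull tails at the threshold: proof of Theorem \ref{thW}}\label{s5}

With the notation above, $v_k\sim cT^\gamma/\omega_k$. Put $x=2(1-\eps)$. We have to show that
\[
\frac1{k^2}\log\P[G\le xT]\to-\min_{0\le d\le2-x}\{I(x+d)+\kappa d^\gamma\}.
\]

\emph{Lower bound.} Let $d>0$. If $\gamma\le1$, apply Lemma \ref{corner} with $t_1=dT$ and all the other numbers equal to zero. The cost is $h(dT)\sim v_kd^\gamma$.

If $\gamma>1$, start from $t_\ell=t'_\ell=dT\ell^{-1/(\gamma-1)}/(2\Sigma_k)$. These numbers add up to $dT$, and
\[
2c\sum_{\ell=1}^k\ell t_\ell^\gamma=c(dT)^\gamma/\omega_k\sim v_kd^\gamma .
\]
Fix $0<\theta<d/2$, and replace by zero those that are smaller than $\theta\sqrt n$. Their total decreases by at most $2\theta T$, and the remaining ones satisfy $h(t_\ell)\sim ct_\ell^\gamma$ uniformly. Apply Lemma \ref{corner} and let $\theta\to0$.

In both cases, the lower limit is at least $-I(x+d)-\kappa d^\gamma$. The case $d=0$ is Proposition \ref{lower}. If $\kappa=0$, the minimum is zero and the proof is complete.

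\emph{Upper bound.} Let $\kappa>0$. Then $T^\gamma/k\to\infty$, so (F) holds by \eqref{UV}. Fix $0<\theta<1$, and choose $t_0$ such that $h(t)\ge(1-\theta)ct^\gamma$ for $t\ge t_0$. Then
\[
X_v^-\le t_0+\Big(\frac{h(X_v^-)}{(1-\theta)c}\Big)^{1/\gamma}.
\]
For $\gamma>1$, the coefficients $1/\ell$ in $R_\infty$, raised to the power $\gamma/(\gamma-1)$, add up to at most $2\Sigma_k$. By H\"older's inequality in this case, and by superadditivity of $a\mapsto a^{1/\gamma}$ when $\gamma\le1$,
\[
R_\infty\le2kt_0+\Big(\frac{\omega_k\,\Xi}{(1-\theta)c}\Big)^{1/\gamma}.
\]
As $k=o(T)$ and $m(m+1)\le2k^2/r^2$, \eqref{xi} gives, for every $d\ge0$,
\begin{equation}\label{Rtail}
\limsup_{k\to\infty}\frac1{k^2}\log\P[R_\infty\ge dT]\le-(1-\theta)^2\kappa d^\gamma+\frac2{r^2}\log\frac1\theta .
\end{equation}
Let $l_0$ be a positive integer and $\eta=(2-x)/l_0$. By Proposition \ref{upper}, the bound $R_D\le R_\infty$ and independence,
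\[
\P[G\le xT]\le\sum_{l=0}^{l_0-1}\P[R_\infty\ge l\eta T]\,p^*\big(x+(l+2)\eta\big)+\P[R_\infty\ge l_0\eta T]+e^{-Ak^2}.
\]
Take $r$ so large that Proposition \ref{core} applies at these finitely many levels, and take $A>I(x)$. By \eqref{Rtail}, the upper limit of $k^{-2}\log\P[G\le xT]$ is at most
\[
-\min_{0\le l\le l_0}\big\{I(x+(l+2)\eta)+(1-\theta)^2\kappa(l\eta)^\gamma\big\}+\eta+\frac2{r^2}\log\frac1\theta .
\]
Let $r\to\infty$, then $\theta\to0$, and then $l_0\to\infty$. The continuity of $I$ finishes the proof.\qed

\section{Standard normal weights: proof of Theorem \ref{thG}}\label{s6}

Here $h(t)\sim t^2/2$, so that $\gamma=2$, $v_k=Nk/(4\log k)$ and $\Sigma_k\sim\log k$. Condition (F) holds by \eqref{UV}, and the last assertion of the theorem is part of Corollary \ref{cor}(b).

For the first assertion, we may pass to a subsequence along which $v_k/k^2\to\kappa\in[0,\infty]$. If $\kappa=\infty$, the minimum in the statement is equivalent to $k^2\IG(\eps)$, and Corollary \ref{cor}(b) applies. If $0<\kappa<\infty$, Theorem \ref{thW} applies. Suppose then that $\kappa=0$. Since $\IG$ is increasing and positive on $(0,\infty)$, the minimum is equivalent to $4\eps^2v_k$. With $x=2(1-\eps)$, we must prove that
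\begin{equation}\label{last}
\log\P[G\le xT]\sim-(2-x)^2v_k .
\end{equation}

\emph{Upper bound.} Let $0<\eta<(2-x)/3$. Proposition \ref{upper} gives
\[
\P[G\le xT]\le p^*(2-\eta)+\P[R_\infty\ge(2-x-2\eta)T]+e^{-k^2}.
\]
For large $r$, Proposition \ref{core} bounds the first term by $e^{-c'k^2}$ for some $c'>0$. The first and third terms are therefore negligible at speed $v_k=o(k^2)$. The variable $R_\infty$ has mean at most $2k=o(T)$, and it is a Lipschitz function of the weights with constant at most $\sqrt{2\Sigma_k}$. By Gaussian concentration, for large $k$,
\[
\P[R_\infty\ge(2-x-2\eta)T]\le\exp\Big(-\frac{(2-x-3\eta)^2T^2}{4\Sigma_k}\Big).
\]
Letting $\eta\to0$ gives the upper bound in \eqref{last}.

\emph{Lower bound.} We first check that $\P[G>(2+2\eta)T]\to0$ for every $\eta>0$. Realize the weights as the unit increments of the $B^{(j)}$. Split a path into its first site in each column and the $k-1$ sites that it enters from below. The first part has weight at most $L(N,k)$, and $\P[L(N,k)>(2+\eta)T]\to0$. The weight of the second part is a centered normal variable with variance $k-1$. There are at most $\binom{N+k}k\le(e(n+1))^k$ paths. So the second part exceeds $\eta T$ for some path with probability at most $(e(n+1))^ke^{-\eta^2nk/2}$, which tends to zero.

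Let $\mathcal C$ be the set of arrays $w$ such that both $w$ and $-w$ have last-passage time at most $(2+2\eta)T$. This set is symmetric, and its probability tends to one. Put $d=2+2\eta-x$. Let $a_v=dT/(2\ell\Sigma_k)$ for $v\in\Delta_\ell\cup\Delta'_\ell$ and $\ell\le k$, and $a_v=0$ elsewhere. Every path has $a$-weight exactly $dT$, and $\|a\|_2^2=d^2T^2/(2\Sigma_k)$. By \eqref{shift}, for large $k$,
\[
\P[G\le xT]\ge\P\big[(X_v+a_v)_v\in\mathcal C\big]\ge\frac12\exp\Big(-\frac{d^2T^2}{4\Sigma_k}\Big).
\]
Letting $\eta\to0$ proves \eqref{last}, and with it Theorem \ref{thG}.\qed

\end{document}
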